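# THE MEMORY NEEDED FOR TIME-AVERAGE CONTROL OF SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-Markov decision processes with holding times in $[1,L]$ and cost rates in $[0,1]$ are considered, from a fixed initial state. Under Ross's ratio criterion, a randomizing controller needs only the present state and the number of transitions made. Under the usual time-average criterion this is shown to be false, and the loss is determined. If the controller also has $K$ memory states, the worst-case loss is of order exactly $K^{-1/2}$ for each fixed $L>1$. One countable, two-action model gives the lower bound for all $K$, although each of its non-randomized stationary policies satisfies Ross's condition for equality of the two criteria. When recurrence is not required, policies with no memory can multiply the optimal cost by a factor arbitrarily close to $L$, and by no more than $L$.

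## 1. INTRODUCTION

A system starts in a given state $X_1$ and moves through states $X_1,X_2,\dots$ of a Borel space. In state $X_n$ the controller selects an action $a_n$ from a Borel set. The holding time $\tau_n$ and the next state are then drawn from a joint law depending only on $(X_n,a_n)$. During the holding time, cost accrues at the rate $c(X_n,a_n)$. Throughout, $L>1$ and the following is assumed.

**Condition 1:** $\;1\le\tau_n\le L$ and $0\le c\le1$.

Write $T_n=\tau_1+\dots+\tau_n$ and $Z_n=c(X_n,a_n)\tau_n$, and let $Z(t)$ be the cost accrued by time $t$. A policy $\pi$ may randomize and may use the whole past. Its time-average cost and its ratio-average cost are
$$
\phi^1_\pi=\limsup_{t\to\infty}\frac{E_\pi Z(t)}{t},\qquad
\phi^2_\pi=\limsup_{n\to\infty}\frac{E_\pi(Z_1+\dots+Z_n)}{E_\pi T_n}.
$$

Ross [11] introduced $\phi^2$ as a tractable substitute for $\phi^1$. He proved that the two agree for a stationary policy with finite mean return time. The substitute depends on a policy only through the laws of the pairs $(X_n,a_n)$. By the theorem of Derman and Strauch [4], it therefore never requires the controller to remember how much time has passed. We ask how much must be remembered under the original criterion.

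**Definition:** A *$K$-policy* keeps a memory $M_n$ with at most $K$ possible values. It draws $a_n$ from a law depending on $(n,X_n,M_{n-1})$. It then draws $M_n$ from a law depending on $(n,X_n,M_{n-1},a_n,\tau_n,X_{n+1})$.

Thus the transition count is free, and the 1-policies are the randomized Markov policies. Let $v$ be the infimum of $\phi^1_\pi$ over all policies, and let $v_K$ be the infimum over $K$-policies. We prove the following.

(i) In every model, $v_1\le Lv$, and $v_K\le v+3(L-1)/\sqrt{K-1}$ for $K\ge2$ (Theorem 1).

(ii) For each $L$ there is a countable model in which $v_K\ge v+\gamma(1-1/L)/\sqrt K$ for all $K$, where $\gamma>0$ is an absolute constant. Every non-randomized stationary policy of this model has finite mean return time (Theorem 3).

(iii) Among general countable models, the factor $L$ in (i) cannot be lowered (Theorem 4).

Earlier comparisons of the two criteria include those of Feinberg [6] for finite models, Schäl [12] for countable models, and Jaśkiewicz [8] for Borel models. The last two give stability conditions under which a stationary policy is optimal for both criteria, so that $v_1=v$. Fisher and Ross [7] showed that positive recurrence does not guarantee an optimal stationary policy. Their holding times equal one, however, and in that case again $v_1=v$. We know of no earlier lower bound on $v_K-v$.

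The proof of (ii) rests on a lower bound for approximate counting (Theorem 2). Braverman, Garg and Woodruff [2] showed that estimating a sum of $B$ random signs to within a small multiple of $\sqrt B$ takes $B^{\Omega(1)}$ states. Wang [14] obtained a linear bound for deterministic counters which must be accurate on every input. We need a linear bound for randomized counters which may fail with fixed probability, when the sum starts from a random level. It is obtained from a weak-type inequality for the heat equation.

## 2. UPPER BOUNDS

The first lemma is the argument of [4], with the memory added to the state.

**Lemma 1:** Fix a rule for updating a memory with $K$ values, and run it alongside an arbitrary policy $\pi$. There is a $K$-policy $\pi'$ with the same updating rule such that, for every $n$, the law of $(X_n,M_{n-1},a_n,\tau_n)$ is the same under $\pi$ and $\pi'$.

**Proof:** Let $\pi'$ draw $a_n$ from its conditional law under $\pi$ given $(X_n,M_{n-1})$. If $(X_n,M_{n-1})$ has the same law under both policies, then so does $(X_n,M_{n-1},a_n)$. Given this triple, the law of $(\tau_n,X_{n+1},M_n)$ does not depend on the policy. The result follows by induction. Q.E.D.

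**Theorem 1:** Under Condition 1, for every policy $\pi$,

(i) some 1-policy $\pi'$ has $\phi^1_{\pi'}\le L\phi^1_\pi$;

(ii) for each $K\ge2$, some $K$-policy $\pi'$ has $|\phi^1_{\pi'}-\phi^1_\pi|\le3(L-1)/\sqrt{K-1}$.

**Proof:** For (i), apply Lemma 1 with $K=1$. With $n=\lceil t\rceil$,
$$
E_{\pi'}Z(t)\le E_{\pi'}\sum_{i\le n}Z_i=E_\pi\sum_{i\le n}Z_i\le E_\pi Z(Ln).
$$
Divide by $t$ and let $t\to\infty$.

For (ii), put $\eta=1/(K-1)$ and $u_n=(\tau_n-1)/(L-1)$. The memory takes values in the grid $\{0,\eta,\dots,1\}$ and starts at $M_0=0$. To obtain $M_n$, round
$$
m_n=M_{n-1}+(u_n-M_{n-1})/n
$$
at random to one of its two neighboring grid points, preserving the mean. Since $m_n$ lies within $1/n$ of a grid point, the rounding has variance at most $\eta/n$. Let $\pi'$ be given by Lemma 1.

Estimate the elapsed time by $\hat T_n=n+(L-1)nM_n$. Under either policy, $\hat T_n-T_n$ is a martingale with increments $(L-1)n(M_n-m_n)$. Its second moment is at most $(L-1)^2\eta\,n(n+1)/2$. By Doob's inequality, $\Delta_t=\max_{n\le t}|\hat T_n-T_n|$ satisfies
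$$
E\Delta_t\le(L-1)\sqrt{2\eta}\,(t+1). \tag{1}
$$

Let $\hat Z(t)=\sum_n Z_n1\{\hat T_{n-1}<t\}$. By Lemma 1, it has the same expectation under both policies. Since both $T_n$ and $\hat T_n$ are at least $n$,
$$
Z\big((t-\Delta_t)^+\big)\le\hat Z(t)\le Z(t+\Delta_t+L).
$$
Hence $|\hat Z(t)-Z(t)|\le\Delta_t+L$. Applying (1) under each policy gives
$$
|E_\pi Z(t)-E_{\pi'}Z(t)|\le2(L-1)\sqrt{2\eta}\,(t+1)+2L,
$$
and (ii) follows. Q.E.D.

**Remarks:** Unbiased random updating of a small register goes back to Morris [10]; see also Leighton and Rivest [9].

The mesh may instead decrease to zero through powers of two, as slowly as desired. The same proof then gives $E\Delta_t=o(t)$. Thus a memory whose size tends to infinity, however slowly, reproduces $\phi^1_\pi$ exactly.

## 3. COUNTING RESULTS

Let $S_0$ be uniform on $\{1,\dots,B\}$, let $\xi_1,\dots,\xi_B$ be fair signs, and put $S_j=S_0+\xi_1+\dots+\xi_j$. A *counter with $K$ states* is a sequence
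$$
R_0=g_0(S_0,\omega_0),\qquad R_j=g_j(R_{j-1},\xi_j,\omega_j),\quad 1\le j\le B,
$$
with values in $\{1,\dots,K\}$. The $\omega_j$ supply the randomization. The variables $S_0$, $\xi_j$ and $\omega_j$ are all independent.

With $3B$ states one can count exactly. The next theorem shows that a small fixed fraction of this number forces errors of order $\sqrt B$.

**Theorem 2:** There is an absolute positive integer $N$ with the following property. If $r\ge1$ and $B\ge N\max(K,r^2)$, then every counter with $K$ states and every real function $y$ satisfy
$$
P\{|S_B-y(R_B)|>r\}>1/10. \tag{2}
$$

We first show that an accurate counter produces measures which nearly follow the random walk, yet stay concentrated on $K$ points. Let $\lambda$ be the law of $S_0$ and $\beta$ the law of $\xi_1$. Derivatives are taken in the sense of distributions.

**Lemma 2:** Suppose that (2) fails. Then for $0\le j\le B$ there are probability measures $\mu_j$, sets $\Lambda_j$ of at most $K$ points, and continuous compactly supported functions $\nu_j$, such that $\mu_j(\Lambda_j)\ge4/5$ and
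$$
\mu_0=\lambda+\nu_0'',\qquad \mu_j=\beta*\mu_{j-1}+\nu_j''\quad(j\ge1),\qquad \sum_{j=0}^B\|\nu_j\|_1\le3r^2. \tag{3}
$$

**Proof:** We begin with Lévy's median argument. The variable $\hat S_j=y(R_B)-(S_B-S_j)$ is a function of $R_j$ and of $(\xi_i,\omega_i)_{i>j}$. Its conditional law given the history through step $j$ therefore depends only on $R_j$. Let $y_j(R_j)$ be a median of this law.

Let $J$ be the first $j\le B$ with $|S_j-y_j(R_j)|>r$, and put $J=\infty$ if there is none. On $\{J=j\}$, the conditional probability that $|S_j-\hat S_j|>r$ is at least $1/2$. Since $S_j-\hat S_j=S_B-y(R_B)$, it follows that $P\{J\le B\}\le1/5$.

Put $G_j=R_j$ if $J>j$, and $G_j=(*,S_j)$ if $J\le j$, where $*$ is a new symbol. Define
$$
Y_j=E[S_j\mid G_j],\qquad V_j=E(S_j-Y_j)^2,
$$
and let $\mu_j$ be the law of $Y_j$. On $\{J\le j\}$ we have $Y_j=S_j$. On $\{J>j\}$ the variable $Y_j$ takes at most $K$ values, which form $\Lambda_j$. On that event both $S_j$ and $Y_j$ lie within $r$ of $y_j(R_j)$. Consequently
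$$
\mu_j(\Lambda_j)\ge4/5,\qquad |S_j-Y_j|\le2r,\qquad V_j\le r^2.
$$

For $j\ge1$, let $\mathcal F_j$ be generated by $(G_{j-1},\xi_j,\omega_j)$, and put
$$
Y_j^-=E[S_j\mid\mathcal F_j]=Y_{j-1}+\xi_j,\qquad Y_j^+=E[S_j\mid\mathcal F_j,G_j].
$$
The law of $Y_j^-$ is $\beta*\mu_{j-1}$. Both $Y_j^-$ and $Y_j$ are conditional expectations of $Y_j^+$.

The difference $W=Y_j^+-Y_j^-$ has conditional mean zero given $\mathcal F_j$. It satisfies $|W|\le2r$, and it vanishes on $\{J<j\}$. On $\{J>j\}$ we have $G_j=g_j(G_{j-1},\xi_j,\omega_j)$, so there $W$ agrees with an $\mathcal F_j$-measurable variable. Hence
$$
E[\,|W|1_{J>j}\mid\mathcal F_j]=\big|E[W1_{J=j}\mid\mathcal F_j]\big|\le2rP\{J=j\mid\mathcal F_j\}.
$$
It follows that $E|W|\le4rP\{J=j\}$, and so
$$
b_j:=EW^2\le8r^2P\{J=j\}.
$$
Also $E(S_j-Y_j^-)^2=V_{j-1}$, so orthogonality gives
$$
E(Y_j^+-Y_j)^2=b_j+V_j-V_{j-1}.
$$

If $X$ is bounded and $\bar X$ is a conditional expectation of $X$, the function $x\mapsto E(X-x)^+-E(\bar X-x)^+$ is nonnegative and compactly supported. Its integral is $\frac12E(X-\bar X)^2$. Its second derivative is the law of $X$ minus the law of $\bar X$. Therefore the functions
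$$
\nu_0(x)=E(Y_0-x)^+-E(S_0-x)^+,\qquad \nu_j(x)=E(Y_j-x)^+-E(Y_j^--x)^+
$$
satisfy the equations in (3), and $\|\nu_0\|_1=V_0/2$. For $j\ge1$, comparing both terms of $\nu_j$ with $E(Y_j^+-x)^+$ gives
$$
\|\nu_j\|_1\le b_j+(V_j-V_{j-1})/2.
$$
The sum of the norms is thus at most $8r^2/5+r^2/2\le3r^2$. Q.E.D.

Let $p_s$ be the normal density with mean zero and variance $s$. We use the following classical inequality. If $F\in L^1\cap L^2(\mathbb R^2)$ vanishes for $t<0$, and $u(t,\cdot)=\int_0^tp_{t-s}*F(s,\cdot)\,ds$, then
$$
\operatorname{meas}\{(t,x):|u_{xx}(t,x)|>\kappa\}\le C_0\|F\|_1/\kappa\qquad\text{for all }\kappa>0, \tag{4}
$$
where $C_0$ is absolute. This is the weak-type $(1,1)$ bound for the parabolic Calderón–Zygmund operator $F\mapsto u_{xx}$; see [5] and [13, Chapter I, §5].

**Proof of Theorem 2:** Suppose that (2) fails, and apply Lemma 2.

The laws $\beta$ and $p_1$ have the same first two moments. Taylor's formula therefore gives $\|p_s*(\beta-p_1)\|_1\le C_1s^{-3/2}$, with $C_1$ absolute. Fix $s_0\ge1$ such that $C_1\sum_{i\ge0}(s_0+i)^{-3/2}\le1/10$.

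Let $0\le j\le B$ and $j+\frac12<t<j+1$. Put
$$
f=p_{s_0+t-j}*\mu_j,\qquad f_0=p_{s_0+t}*\lambda,\qquad Q(t,\cdot)=\sum_{i=0}^jp''_{s_0+t-i}*\nu_i.
$$
Convolving the $i$th equation of (3) with $p_{s_0+t-i}$ and summing, we obtain
$$
f=f_0+Q(t,\cdot)+e,\qquad e=\sum_{i=1}^jp_{s_0+t-i}*(\beta-p_1)*\mu_{i-1},\qquad\|e\|_1\le1/10. \tag{5}
$$

Let $\Omega_j$ consist of the points of $[-B,2B]$ whose distance from $\Lambda_j$ exceeds $4\sqrt{s_0+1}$. By Chebyshev's inequality,
$$
\int_{\Omega_j}f\le\frac15+\frac1{16}<0.3.
$$
For $s\ge1$ we have $\sum_{k\in\mathbb Z}p_s(x-k)\le1+p_s(0)\le2$, so $f_0\le2/B$. Using Chebyshev's inequality again,
$$
\int_{\Omega_j}f_0\ge1-\frac{s_0+B+1}{B^2}-\frac{16K\sqrt{s_0+1}}{B}\ge0.8,
$$
provided $N$ is large enough in terms of $s_0$.

The function $z=f_0-f-|e|$ thus has integral at least $0.4$ over $\Omega_j$. It is at most $2/B$, and $\Omega_j$ has length at most $3B$. Hence $z>1/(15B)$ on a set of length at least $B/10$. By (5), $z\le|Q(t,\cdot)|$. Integrating over the permitted values of $t$, we find that $|Q|>1/(15B)$ on a plane set of measure at least $B^2/20$.

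Now let $F(t,\cdot)=2p_{s_0+t-i}*\nu_i$ for $i\le t\le i+\frac12$, $0\le i\le B$, and let $F=0$ at other times. This function is bounded, and $\|F\|_1\le3r^2$. By the semigroup property, $u_{xx}=Q$ whenever $j+\frac12<t<j+1$. So (4) gives
$$
B^2/20\le45C_0Br^2.
$$
This is impossible if $N>900C_0$. Q.E.D.

**Remark:** The idea of combining positivity with a weak-type inequality to rule out concentration comes from geometric measure theory; see Allard [1] and De Philippis and Rindler [3].

## 4. A POSITIVE RECURRENT EXAMPLE

**Theorem 3:** There is an absolute constant $\gamma>0$ with the following property. For each $L>1$ there is a model satisfying Condition 1, with countably many states, two actions, and holding times $1$ or $L$ determined by the state, in which

(i) every non-randomized stationary policy reaches the initial state in finite mean time from every state;

(ii) $v=1/2$, and some policy has $EZ(t)/t\to1/2$;

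(iii) $v_K\ge\dfrac12+\dfrac{\gamma(1-1/L)}{\sqrt K}$ for every $K\ge1$.

The model is built from stages. In each stage the elapsed time performs a random walk, after which the better action depends on where the walk has ended. The stages are then joined so that avoiding them is expensive.

Call $H(t)=Z(t)-t/2$ the *excess*. It is Lipschitz with constant $1/2$. The actions are $\pm1$. Unless stated otherwise, a transition takes unit time, has cost rate $1/2$, and is unaffected by the action.

**The stages.** Let $r_1,r_2,\dots$ be a sequence of positive multiples of 40 in which each multiple occurs infinitely often. Stage $k$ has parameters $r=r_k$, $B=Nr^2$, and an integer $\ell=\ell_k$ specified below. Put $w=(L-1)\ell r$. A *block* is a string of $\ell$ transitions. They all take time $L$ in a slow block and time 1 in a fast block.

The stage begins at an entry state, from which a fair coin selects the *test branch* or the *compensation branch*. The test branch runs as follows.

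(a) A number $S_0$ is drawn uniformly from $\{1,\dots,B\}$. There follow $B$ blocks, of which the first $S_0$ are slow and the rest fast. Then comes a state called junction 0.

(b) For $j=1,\dots,B$, a fair sign $\xi_j$ is drawn. There follow two blocks, slow if $\xi_j=1$ and fast otherwise. Then comes junction $j$.

(c) Independent fair signs $\zeta=(\zeta_i)_{0\le i<3B/r}$ are drawn. The process enters a decision state displaying $\zeta$, where an action $a$ is chosen.

(d) Define $\psi(u)=\zeta_i\operatorname{dist}(u,w\mathbb Z)$ for $iw\le u<(i+1)w$, and $\psi(u)=0$ for $u\ge3Bw/r$. The branch ends with a run of $\lceil3Bw/r\rceil$ transitions, the $n$th having rate
$$
\tfrac12+\tfrac a2\big(\psi(n)-\psi(n-1)\big).
$$

These rates lie in $[0,1]$ because $\psi$ is Lipschitz with constant 1. Every state records its position in the stage. States in the blocks of (a) also record $S_0$, those in the blocks of (b) record the current $\xi_j$, and those of (d) record $(\zeta,a)$. A junction records none of these variables.

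The number of slow blocks is $B+S_B$, with $S_B$ as in Section 3. So the run (d) begins $3B\ell+B+3+(L-1)\ell(B+S_B)$ time units after entry. Put
$$
t'=3B\ell,\qquad t^*=3BL\ell+B+3.
$$
At time $t^*$ after entry, the run has been in progress for
$$
U=(L-1)\ell(2B-S_B)\in[0,3Bw/r).
$$
Let $I=\lfloor U/w\rfloor$, and call $a=-\zeta_I$ the *correct* action.

Let $h(t)$ be the expected excess accrued in the stage within $t$ time units of entry, given the test branch and the correct action. Choose an integer $d_k$ exceeding every possible duration of the stage on that branch. On the compensation branch the stage lasts exactly $d_k$ time units. The transition occupying the interval $[n-1,n]$ after entry has rate $\frac12-h(n)+h(n-1)$. This rate lies in $[0,1]$, and the resulting excess stays within $1/4$ of $-h(t)$.

The construction has two immediate consequences.

(A) Under any actions, the stage accrues no excess during its first $t'$ time units, and a completed stage has total excess zero.

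(B) Under the correct action, the expected excess accrued in the stage by any fixed time after entry has absolute value at most 1.

**The ladder.** There are also ladder states $1,2,\dots$, each with cost rate 1. The initial state is ladder state 1. In ladder state $m$, action $+1$ leads to $m+1$ or to 1 with equal probabilities. (A device of this kind appears in [7].) Action $-1$ starts a *tour of order $m$*, whose states also record $m$.

Put $D_m=d_1+\dots+d_m$ and $D_0=0$. The tour passes through stages $1,\dots,m$. With probability $1/m$ it then has a penalty run of $mD_m$ transitions at rate 1. It ends by returning to ladder state 1. Finally, choose recursively
$$
\ell_k=4^k(1+D_{k-1}).
$$

**Lemma 3:** Use a $K$-policy, and let $r_k^2\ge K$. Given the history up to an entry into stage $k$, the expected excess accrued in the next $t^*$ time units is at least $w/6400-1$.

**Proof:** Put $\delta=|\psi(U)|=\operatorname{dist}(U,w\mathbb Z)$. On the test branch the excess in question is within $1/4$ of $a\psi(U)/2$. In particular, $h(t^*)\le-\frac12E\delta+\frac14$. The required expectation is therefore at least
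$$
\tfrac14E[\delta+a\psi(U)]-1. \tag{6}
$$
Here and in the rest of the proof, expectations are also conditional on the test branch.

Let $R_j$ be the memory on arrival at junction $j$. The conditioning fixes the order of the tour and the transition numbers. Hence $R_0,\dots,R_B$ is a counter with $K$ states. The action $a$ is a randomized function of $(R_B,\zeta)$, and $\zeta$ is independent of $(R_B,S_B)$.

Put $q_{\rho i}=E[\delta;\,R_B=\rho,\ I=i]$, and let $i(\rho)$ maximize $q_{\rho i}$ over $i$. Then
$$
-E[a\psi(U)]\le\sum_\rho E\Big|\sum_iq_{\rho i}\zeta_i\Big|
\le\sum_\rho\Big(\sum_iq_{\rho i}^2\Big)^{1/2}
\le\frac12\sum_\rho\Big(q_{\rho,i(\rho)}+\sum_iq_{\rho i}\Big).
$$
Thus
$$
E[\delta+a\psi(U)]\ge\tfrac12E[\delta;\,I\ne i(R_B)]. \tag{7}
$$

If $I=i(R_B)$, then $S_B$ is within $r$ of $2B-r\,i(R_B)$. Theorem 2 therefore gives $P\{I\ne i(R_B)\}>1/10$. Since $r$ divides $B$, the residue of $S_B$ modulo $r$ is uniform. Since 40 divides $r$, it follows that $P\{\delta<w/40\}<1/20$. Hence
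$$
E[\delta;\,I\ne i(R_B)]\ge w/800.
$$
Substitution into (7) and (6) completes the proof. Q.E.D.

**Proof of Theorem 3:** For (i), each attempt to climb the ladder leads back to state 1 with probability $1/2$. From a given ladder state, a non-randomized stationary policy can enter at most one tour before reaching state 1. That tour belongs to the first state on its way up at which it chooses $-1$. Each tour has bounded duration, so (i) follows.

Next consider the policy which takes tours of orders $1,2,3,\dots$ in turn, climbs between them, and always chooses the correct action. Its expected ladder time before tour $i$ is less than $2^i$. If $\ell_m\le t<\ell_{m+1}$, then stage $m+1$ has not been completed by time $t$. Using (B),
$$
|EH(t)|\le2^{m+1}+(m+1)^2+\sum_{i<m}\frac{D_i}2+\frac t{2m}.
$$
The four terms account for the ladder, the stages, the penalties of orders below $m$, and the penalty of order $m$. By the choice of $\ell_m$, their sum is $o(t)$. Thus $EZ(t)/t\to1/2$ for this policy.

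Now take any policy and any $k\ge2$. Let $\sigma\le\infty$ be the time of the first entry into stage $k$. With the parameters of that stage, put
$$
x_k=E(\sigma\wedge t')/t'.
$$
The time before $\sigma$ consists of ladder steps and tours of order less than $k$. If $\sigma<\infty$, these are followed by the first $k-1$ stages of a longer tour.

Over a ladder step, $H(s)-s/4$ increases. By (A), a tour of order $m$ has conditional expected excess $D_m/2$, whatever actions are used. Its conditional expected duration is at most $2D_m$. So the increment of $H(s)-s/4$ over a tour has nonnegative conditional mean.

Sum these increments over the ladder steps and the tours of order less than $k$ which begin before $\sigma\wedge t'$. Their number is bounded, and the inclusion of each is decided by the time it begins. The sum therefore has nonnegative mean. These pieces fill an initial interval whose endpoint is within $kD_{k-1}$ of $\sigma\wedge t'$. Also $H(t')=H(\sigma\wedge t')$, by (A). Hence
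$$
\frac{EH(t')}{t'}\ge\frac{x_k}4-\frac{kD_{k-1}}{t'}\ge\frac{x_k}4-\frac k{4^k}. \tag{8}
$$
In particular, $\phi^1_\pi\ge1/2$ for every policy, which proves (ii).

For (iii), take a $K$-policy and put $r=40\lceil\sqrt K/40\rceil$, so that $\sqrt K\le r\le40\sqrt K$. Let $k\to\infty$ through the indices with $r_k=r$. Then
$$
\varepsilon_k:=\frac{w/6400-1}{t^*}\longrightarrow\varepsilon:=\frac{1-1/L}{19200\,Nr}.
$$
On $\{\sigma<t^*\}$ we have $H(t^*)\ge H(\sigma+t^*)-H(\sigma)-\sigma$. On the complement, $H(t^*)\ge-t^*/2\ge\varepsilon_kt^*-t^*$. By Lemma 3, and because $(\sigma\wedge t)/t$ is nonincreasing in $t$,
$$
\frac{EH(t^*)}{t^*}\ge\varepsilon_k-\frac{E(\sigma\wedge t^*)}{t^*}\ge\varepsilon_k-x_k. \tag{9}
$$
Now $\max(x_k/4,\ \varepsilon_k-x_k)\ge\varepsilon_k/5$, and both $t'$ and $t^*$ tend to infinity. So (8) and (9) give $\phi^1_\pi\ge1/2+\varepsilon/5$. This proves (iii) with $\gamma=1/(4\cdot10^6N)$. Q.E.D.

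**Remarks:** By Theorems 1 and 3, $v_K-v$ has exact order $K^{-1/2}$ in this model. For $1<L\le2$, the worst loss over all models is of order $(L-1)/\sqrt K$, with absolute constants. The dependence on $L$ for large $L$ is not determined here. The loss in (iii) is exhibited along a sequence of horizons, so it uses the upper limit in the definition of $\phi^1$.

By (i), Theorem 1 of [11] applies to every non-randomized stationary policy of this model. Nevertheless, the optimal policy in (ii) and its Markov version from Lemma 1 have the same laws of $(X_n,a_n)$ and different time-average costs. Consequently no criterion determined by those laws can agree with $\phi^1$ for all policies, even under this recurrence assumption.

## 5. A DISPATCHING EXAMPLE

**Theorem 4:** For each $L>1$ and $\varepsilon>0$ there is a countable, two-action model satisfying Condition 1, with holding times $1$ or $L$, in which $v>0$ and $v_1\ge(L-\varepsilon)v$.

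The model is a variant of the post office example of [11], run over periods of growing length. It is not recurrent.

**Proof:** Fix an integer $q\ge2$, and put $b=q^{-2}$ and $\ell_k=k!$. The state records the period $k$, the position within it, and a bit $y$ which indicates whether mail is waiting. Initially $y=0$. Period $k$ runs as follows.

(a) After an entry state there is a wait of $q\ell_k$ cost-free transitions. With probability $1/q$ the wait is slow and they all take time $L$. Otherwise they all take time 1.

(b) At a decision state, which does not record the speed of the wait, the controller chooses whether to dispatch.

(c) There follow $\ell_k$ unit transitions. Their rate is 1 after a dispatch and $by$ otherwise.

(d) A dispatch resets $y$ to 0. Then, if $y=0$, it changes to 1 with probability $b$.

The entry and decision states take unit time and cost nothing. The total duration of the periods before $k$ is $o(\ell_k)$, uniformly over paths.

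Let $\alpha_k$ be the probability that $y=1$ at the $k$th decision. Let $\delta_k$ be the probability that $y=1$ and a dispatch is made there. Then
$$
\alpha_{k+1}=\alpha_k-\delta_k+b(1-\alpha_k+\delta_k).
$$
The expected rate $e_k$ in (c) therefore satisfies
$$
e_k\ge\delta_k+b(\alpha_k-\delta_k)=b+\alpha_k-\alpha_{k+1}.
$$
Summing shows that $\limsup e_k\ge b$ under every policy.

Under a 1-policy, the rate in (c) is independent of the speed of the preceding wait. If that wait is fast, period $k$ ends by a deterministic time $(q+1+o(1))\ell_k$. Hence
$$
v_1\ge\frac{(1-1/q)\,b}{q+1}.
$$

Now dispatch exactly when $y=1$ and the wait was slow. Then $\alpha_{k+1}\le(1-1/q)\alpha_k+b$, so $\alpha_k\le qb$. The expected dispatch cost of period $k$ is at most $b\ell_k$, and none of it accrues before time $Lq\ell_k$. The expected cost of waiting mail is at most $qb^2\ell_k$, and none of it accrues before time $q\ell_k$. For $q\ell_k\le t<q\ell_{k+1}$, it follows that
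$$
\frac{EZ(t)}t\le\frac b{Lq}+b^2+o(1).
$$

Theorem 1 gives $v\ge v_1/L>0$. Therefore
$$
\frac{v_1}v\ge\frac{q-1}{q+1}\Big(\frac1L+\frac1q\Big)^{-1},
$$
and the right side tends to $L$ as $q\to\infty$. Q.E.D.
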